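# Tight Regret Exponents for Rising Concave Bandits with Several Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Migali et al. (2025) showed that concavity makes restless *rising* bandits easier: the regret exponent drops from $2/3$ to a value between $3/5$ and $7/11$. We determine how much of this gain survives when the expected rewards are concave non-decreasing functions of $d$ observed, growing *resources*, rather than of time alone. For fixed $d$ and a fixed number of arms, the minimax regret is $T^{\rho_d}$ up to logarithmic factors, where

$$\rho_d=\frac{2^{d+1}-1}{3\cdot 2^d-1}=\frac35,\ \frac7{11},\ \frac{15}{23},\ \dots\ \longrightarrow\ \frac23 .$$

Thus, $7/11$ is the optimal exponent with two resources and is unattainable with three. We then show that the exponent also depends on the number of arms $K$. With two resources, unit noise level, and $2^{12}T^{7/30}\le K\le T$, the minimax regret is $K^{8/23}T^{15/23+o(1)}$. Both lower bounds come from explicit instances and hold even if the resources are announced in advance. The matching policies observe the resources online and know the horizon and the noise level.

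## 1 Introduction

In a Multi-Armed Bandit (MAB, Lattimore and Szepesvári, 2020), a learner repeatedly selects one of $K$ arms and sees only the reward of that arm. The problem is *restless rising* when every arm improves over time, whether or not it is selected (Metelli et al., 2022). A typical example is choosing among models that are trained in the background.

Migali et al. (2025) proved that monotonicity alone leaves the regret at the order $T^{2/3}$ of bandits with bounded variation (Besbes et al., 2014). When the expected rewards are also concave in time, they obtained a lower bound $\Omega(T^{3/5})$ and an upper bound $\widetilde{\mathcal O}(T^{7/11})$.

**Motivation.** Concavity expresses diminishing returns. Returns, however, diminish in the resources that produce them, such as data and computation, and these may arrive on different schedules. A concave function of two growing resources need not be concave in time. The known bounds then only place the exponent between $3/5$ and $2/3$.

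> **Question 1**: How far does the benefit of concavity extend when **several resources** drive the rewards?

Both lower bounds of Migali et al. (2025) have the form $K^{1-\rho}T^{\rho}$. So do the minimax rates of smooth non-stationary bandits (Suk, 2024), where one exponent $\rho$ describes every $K$.

> **Question 2**: Does a **single exponent** still describe the regret for every number of arms?

| Setting | Arms | Lower bound | Upper bound |
|---|---|---|---|
| Rising (Migali et al., 2025; Besbes et al., 2014) | fixed | $\Omega(T^{2/3})$ | $\mathcal O(T^{2/3})$ |
| Concave in time (Migali et al., 2025) | fixed | $\Omega(T^{3/5})$ | $\widetilde{\mathcal O}(T^{7/11})$ |
| **$d$ resources** (Thms. 3.2, 4.3) | fixed | $\Omega(T^{\rho_d})$ | $\widetilde{\mathcal O}(T^{\rho_d})$ |
| **Two resources** (Thms. 3.2, 4.3) | fixed | $\Omega(T^{7/11})$ | $\widetilde{\mathcal O}(T^{7/11})$ |
| **Two resources** (Thms. 3.3, 4.5) | $2^{12}T^{7/30}\le K\le T$ | $\Omega(K^{8/23}T^{15/23})$ | $K^{8/23}T^{15/23+o(1)}$ |

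Table 1: Earlier bounds and those of this work (bold), for fixed $d$ and unit noise level.

**Original Contribution.** We answer both questions.

- In Section 3, we prove a lower bound $\Omega(T^{\rho_d})$ with resources delivered periodically (Theorem 3.2). It implies that $\log_2\log_2T$ resources already force regret $\Omega(T^{2/3}/(\log\log T)^{1/3})$. A second construction shows that, with many arms, two resources force the exponent $15/23$ (Theorem 3.3).
- In Section 4, we match the first bound up to logarithmic factors for fixed $K$ and $d$ (Theorem 4.3), which answers **Question 1**. We match the second up to a factor $T^{o(1)}$ (Theorem 4.5). The two exponents for $d=2$ differ, so the answer to **Question 2** is negative.

The model of Migali et al. (2025) is contained in the case $d=1$. Our $\Omega(T^{7/11})$ bound needs one resource in addition to time, and it does not apply to their model. Appendix A discusses related works, and Appendices B and C contain all proofs.

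## 2 Setting

Let $K,T\ge2$ and $d\ge1$ be integers, and let $\sigma\ge1$. We write $[\![n]\!]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise.

**Resources.** A *schedule* is a deterministic sequence $x_1\le\dots\le x_T$ in $\{0,\dots,T-1\}^d$. The entry $x_{t,k}$ is the amount of resource $k$ accumulated by round $t$. Let $\mathcal F_d$ be the set of concave, coordinatewise non-decreasing functions $[0,\infty)^d\to[0,1]$.

**Assumption 2.1** (Diminishing returns). *The rewards $X_{i,t}$ are independent and $\sigma$-subgaussian. Their means are $\mu_i(t)=f_i(x_t)$, for unknown $f_1,\dots,f_K\in\mathcal F_d$.*

Every such instance is rising. Taking $d=1$ and $x_t=t-1$ gives the rising concave instances of Migali et al. (2025), by linear interpolation.

**Learning Problem.** In round $t$, the learner observes $x_t$, selects an arm $I_t$, possibly at random, and observes $X_{I_t,t}$. The regret of a policy $\pi$ on an instance $\boldsymbol\nu$ and the minimax regret are

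$$R_{\boldsymbol\nu}(\pi,T):=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i(t)-\mu_{I_t}(t)\Big),\qquad \mathcal R_d(K,T,\sigma):=\inf_\pi\sup_{\boldsymbol\nu}R_{\boldsymbol\nu}(\pi,T).$$

The supremum covers all schedules and all rewards satisfying Assumption 2.1. Observing the resources is what makes the assumption informative, since $x_{t,k}/T$ can follow any rising curve to within $1/T$.

**Exponents.** We set $\theta_d:=1-2^{-d}$, so that $\rho_d=(1+\theta_d)/(2+\theta_d)$.

## 3 Lower Bounds

We first isolate the testing argument, and then apply it to two families of instances. All instances within a family share one schedule, so revealing it in advance does not affect the bounds.

### 3.1 General Recipe for the Lower Bounds

The following lemma is a one-window Gaussian form of Lemma 3.1 of Migali et al. (2025), which builds on Auer et al. (2002).

**Lemma 3.1** (One Window). *Let $\mathcal W$ be an interval of rounds, $\mathcal A$ a set of at least two arms, and $\delta_t\ge0$ for $t\in\mathcal W$. Let $\boldsymbol\nu_0$ and $(\boldsymbol\nu_i)_{i\in\mathcal A}$ be instances with a common schedule and Gaussian rewards of variance $\sigma^2$. Assume that:*

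1. *in $\boldsymbol\nu_0$, all arms of $\mathcal A$ are optimal throughout $\mathcal W$;*
2. *up to the end of $\mathcal W$, the means of $\boldsymbol\nu_i$ equal those of $\boldsymbol\nu_0$, except that $\mu_i(t)$ is larger by $\delta_t$ for $t\in\mathcal W$;*
3. *$\sum_{t\in\mathcal W}\delta_t^2\le\sigma^2|\mathcal A|/16$.*

*Then the regret of any policy during $\mathcal W$, averaged over $(\boldsymbol\nu_i)_{i\in\mathcal A}$, is at least $\frac38\sum_{t\in\mathcal W}\delta_t$.*

### 3.2 Specializing the Lower Bound for $d$ Resources

Our first resource is time. The others are time rounded down to multiples of nested periods. The differences between consecutive resources are then the digits of a clock, up to scaling. After a linear change of coordinates, the schedule therefore sweeps a $d$-dimensional grid. We place a concave paraboloid over this grid and cut off one cap per window, for all arms but one.

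To keep the functions non-decreasing, we limit the range of each digit to $m$ times its place value. This leaves about $m^{2^d-1}$ windows, with gaps of order $m^{-2^d}$.

**Theorem 3.2** (Lower Bound for $d$ Resources). *Let $V\in(0,1]$ and $T\ge2^{10}d^2\sigma^2KV^{-2}$. There is a schedule with $x_{t,1}=t-1$ on which every policy $\pi$ suffers*

$$R_{\boldsymbol\nu}(\pi,T)\ge\frac{1}{200\,d^{1/3}}\,(\sigma^2K)^{1-\rho_d}\,T^{\rho_d}\,V^{2\rho_d-1}$$

*for some instance $\boldsymbol\nu$ with cumulative increment $\sum_{t<T}\max_i(\mu_i(t+1)-\mu_i(t))\le V$.*

For $d=1$, this recovers Theorem 3.3 of Migali et al. (2025). The exponents converge quickly, as $2/3-\rho_d=1/(9\cdot2^d-3)$. In particular, if $d\ge\log_2\log_2T$ and $T\ge2^{10}d^2\sigma^2K$, then

$$\mathcal R_d(K,T,\sigma)\ge\frac{(\sigma^2K)^{1/3}T^{2/3}}{225\,d^{1/3}}.$$

### 3.3 Specializing the Lower Bound for Many Arms

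In the previous construction, the winner of a window rejoins the other arms afterwards. With many arms this is unnecessary, because an arm can win once and then fall behind. Its function only has to imitate the others *in the past*. We use this freedom to replace each point of the two-dimensional grid by a short parabolic arc, along which several arms win in turn. For gaps of order $n^{-8}$, the number of windows grows from $n^6$ to $n^7$.

**Theorem 3.3** (Lower Bound for Many Arms). *If $2^{12}T^{7/30}\le K\le T/\sigma^2$, then*

$$\mathcal R_2(K,T,\sigma)\ge2^{-18}(\sigma^2K)^{8/23}T^{15/23}.$$

This exceeds the order in Theorem 3.2 by the factor $(T/(\sigma^2K))^{4/253}$. Hence, no policy has regret $\widetilde{\mathcal O}(K^{4/11}T^{7/11})$ with two resources uniformly in $K$.

## 4 Upper Bounds

In this section, we show that neither exponent can be raised. Both policies use the following normalization.

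**Epochs.** If $x_{t,k}\ge1$, let $c_{t,k}$ be the largest power of two not exceeding it, and set $y_{t,k}=x_{t,k}/c_{t,k}$. Otherwise, set $c_{t,k}=0$ and $y_{t,k}=1$. An *epoch* is a maximal interval of rounds on which the vector $c_t$ is constant. There are at most $E:=1+d\lceil\log_2T\rceil$ epochs.

Within an epoch, $y_t$ is non-decreasing in $[1,2]^d$, so its path has length at most $d$. Moreover, $\mu_i(t)=h_i(y_t)$, where $h_i(y):=f_i(c_{t,1}y_1,\dots,c_{t,d}y_d)$ belongs to $\mathcal F_d$.

Any supergradient $v$ of $h\in\mathcal F_d$ at $y\in[1,2]^d$ satisfies $v\ge0$ and $h(0)\le h(y)-\langle v,y\rangle$. Therefore

$$\|v\|_1\le1,\qquad h(y)-\langle v,y\rangle\in[0,1].\tag{1}$$

In particular, $h$ is $1$-Lipschitz on $[1,2]^d$. We refer to affine functions as *planes*. Both analyses rely on the next tool.

**Lemma 4.1** (Few Planes Along a Path). *Let $\mathcal L$ be a finite non-empty set of planes on $\mathbb R^d$ with gradients of norm at most $G$. Let $y_1,\dots,y_n$ satisfy $\sum_{t<n}\|y_{t+1}-y_t\|\le\Lambda$, and let $0<\varepsilon\le G\Lambda$. There is $\mathcal L'\subseteq\mathcal L$ such that $\min_{\ell\in\mathcal L'}\ell(y_t)\le\min_{\ell\in\mathcal L}\ell(y_t)+\varepsilon$ for all $t$, and*

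$$|\mathcal L'|\le C_d\,(G\Lambda/\varepsilon)^{\theta_d}\ln(2n),\qquad C_d:=3(d+1)^2(8d)^d.$$

### 4.1 Upper Bound for $d$ Resources

**Algorithm.** Set

$$\varepsilon=\min\big\{1,(\sigma^2K^{1+\theta_d}/T)^{1/(2+\theta_d)}\big\},\qquad N=\big\lceil C_d(dK/\varepsilon)^{\theta_d}\ln(2T)\big\rceil.$$

A *rule* is a list of $N$ planes, each labelled by an arm, whose coefficients are multiples of $1/T$ in $[0,K]$. At a point $y$, it recommends the label of its lowest plane, breaking ties by list order. An *expert* consists of $E$ rules and follows the $e$-th one during the $e$-th epoch. The policy runs `Exp4` (Auer et al., 2002) over all experts. It clips the rewards to $[-b,1+b]$, with $b=\sigma\sqrt{2\ln T}$, and rescales them to $[0,1]$.

**Regret Analysis.** The best arm $i$ minimizes $\sum_{j\ne i}h_j$, and a minimum of concave functions is concave. One application of Lemma 4.1 therefore handles all arms at once.

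**Lemma 4.2.** *In each epoch, some rule recommends in every round an arm whose mean is within $\varepsilon+(2d+1)/T$ of the best.*

**Theorem 4.3** (Upper Bound for $d$ Resources). *For a constant $C'_d$ depending only on $d$,*

$$\mathcal R_d(K,T,\sigma)\le C'_d\,\sigma^{2(1-\rho_d)}(KT)^{\rho_d}\ln^2(KT).$$

### 4.2 Upper Bound for Many Arms

**Algorithm.** Let $d=2$ and $T\ge\sigma^2K$. Set

$$\varepsilon_0=(\sigma^2/T)^{1/3},\qquad B=e^{\sqrt{\ln T}},\qquad \zeta(s)=\varepsilon_0+\sigma\sqrt{2\ln(2KT^3)/s}.$$

A *segment* is a maximal part of an epoch on which $\lfloor(y_{t,1}+y_{t,2})/\varepsilon_0\rfloor$ is constant. Each arm keeps a list of *records* $(z,\hat\mu,s)$, which is emptied when an epoch starts. Its index is

$$U_i(y):=\sup\big\{g(y):g\in\mathcal F_2,\ |g(z)-\hat\mu|\le\zeta(s)\text{ for all records of arm }i\big\},$$

with $\sup\emptyset=0$. The policy plays consecutive *runs*. A run starting in round $t$ proceeds as follows.

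1. Set $z=y_t$ and select $i\in\arg\max_jU_j(z)$.
2. Pull $i$ repeatedly. After the $s$-th pull of the run, let $\hat\mu$ be the average of its $s$ rewards.
3. If $U_i(z)>\hat\mu+40B\zeta(s)$, store $(z,\hat\mu,s)$ and end the run, which is then called *refuted*. Otherwise, continue until the segment ends.

**Regret Analysis.** We count refuted runs through a one-sided variant of the eluder dimension (Russo and Van Roy, 2013).

**Definition 4.1** (Elusive Chain). *Points $z_1\le\dots\le z_n$ in $[1,2]^2$ are $(\varepsilon,B)$-elusive for $h\in\mathcal F_2$ if, for every $j$, there is $g_j\in\mathcal F_2$ with $|g_j(z_k)-h(z_k)|\le\varepsilon$ for all $k<j$ and $g_j(z_j)\ge h(z_j)+13B\varepsilon$.*

**Lemma 4.4.** *Let $\varepsilon\in(0,1]$, $B\ge2$, $L=2/\varepsilon$, and $\lambda=2+\log_2L$. For an absolute constant $c$, every $(\varepsilon,B)$-elusive chain has at most $(c\lambda^3)^{2+\log_BL}\sqrt B\,L^{7/8}$ points.*

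**Theorem 4.5** (Upper Bound for Many Arms). *If $T\ge\sigma^2K$, then*

$$\mathcal R_2(K,T,\sigma)\le T^{o(1)}\Big((\sigma^2K)^{8/23}T^{15/23}+(\sigma T)^{2/3}\Big),$$

*where the factor $T^{o(1)}$ depends only on $T$.*

The first term dominates when $K\ge T^{1/24}$. Thus, the bound matches Theorem 3.3 on its whole range, up to $T^{o(1)}$.

## 5 Discussion and Conclusions

For a fixed number of arms, concavity lowers the regret exponent below $2/3$ with any fixed number of observed resources. Each additional resource roughly halves the gain, and the rate $\widetilde{\mathcal O}(T^{7/11})$ of Migali et al. (2025) is attainable exactly when $d\le2$. With two resources, sufficiently many arms raise the exponent from $7/11$ to $15/23$.

We have not determined the regret for intermediate values of $K$, nor the many-arm exponent for $d\ge3$. Unlike the algorithm of Migali et al. (2025), our policies use the horizon, and the first one maintains exponentially many experts. We leave efficient attainment of $T^{\rho_d}$ for $d\ge2$ open.

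## A Related Works

**Rising and Smooth Bandits.** Heidari et al. (2016) studied deterministic rested arms with diminishing returns, and Metelli et al. (2022) treated stochastic rested and restless arms. The closest work is that of Migali et al. (2025), whose window construction Theorem 3.2 extends. Jia et al. (2023) and Suk (2024) consider rewards or gaps that are smooth in time, which ours need not be.

**Contextual Bandits.** The resources can be viewed as contexts that move monotonically. Chatterjee and Sen (2021) study monotone rewards with independent one-dimensional contexts. Foster et al. (2021) relate gap-dependent regret under adversarial contexts to the eluder dimension. The use of alternatives that agree with a base function on the past is common to their work and Theorem 3.3.

**Convex Approximation.** Cutting disjoint caps is the classical device of Dudley (1974) and Bronshtein (1976). The proof of Lemma 4.1 uses the proximal map of Moreau (1965) in the role of Dudley's nearest-point projection. Placing tangent planes on a cover of the data, as in Balázs (2026), gives $\mathcal O(1/\varepsilon)$ planes along a path, which leads only to regret $T^{2/3}$. The sums $\sum_{j\ne i}h_j$ come from the standard representation of a maximum as a difference of concave functions.

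## B Lower Bounds

### B.1 Proof of Lemma 3.1

Let $P_i$ be the law of the history up to the end of $\mathcal W$ under $\boldsymbol\nu_i$. By the chain rule,

$$\sum_{i\in\mathcal A}\mathrm{KL}(P_0\|P_i)=\sum_{i\in\mathcal A}\sum_{t\in\mathcal W}P_0(I_t=i)\frac{\delta_t^2}{2\sigma^2}\le\frac{|\mathcal A|}{32}.$$

For $t\in\mathcal W$, the inequalities of Pinsker and Jensen give

$$\frac1{|\mathcal A|}\sum_{i\in\mathcal A}P_i(I_t=i)\le\frac1{|\mathcal A|}+\sqrt{\frac1{64}}\le\frac58.$$

Under $\boldsymbol\nu_i$, selecting any arm other than $i$ in round $t$ costs at least $\delta_t$. Summing over $t$ proves the claim. $\square$

### B.2 Proof of Theorem 3.2

**Parameters.** Write $\theta=\theta_d$ and $\rho=\rho_d$, and note that $\theta/(2+\theta)=2\rho-1\le1/3$. Set

$$N_0=\Big(\frac{TV^2}{2^{10}d^2\sigma^2K}\Big)^{\frac\theta{2+\theta}},\quad \Delta=\Big\lceil\frac T{N_0}\Big\rceil,\quad N=\Big\lceil\frac T\Delta\Big\rceil,\quad m=\big\lceil N^{\frac1{2^d-1}}\big\rceil,\quad \eta=\sigma\sqrt{\frac K\Delta}.$$

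Since $1\le N_0\le T^{1/3}$, we have $2\le\Delta\le\min\{T,2T/N_0\}$ and $N\le2N_0$. Hence $mN\le2N^{1/\theta}\le8N_0^{1/\theta}$, and

$$4dmN\eta\le32d\sigma\sqrt{K/T}\,N_0^{1/2+1/\theta}=V.\tag{2}$$

**Schedule.** Let $b_k=m^{2^{k-1}-1}$, so that $b_{k+1}=mb_k^2$ and $b_{d+1}\ge N$. Define

$$x_{t,1}=t-1,\qquad x_{t,k}=\Delta b_k\Big\lfloor\frac{t-1}{\Delta b_k}\Big\rfloor\quad(2\le k\le d).$$

For $z\in\mathbb R^d$, consider the linear forms $a_k(z)=(z_k-z_{k+1})/(\Delta b_k)$, with $z_{d+1}:=0$. The vector $a(x_t)$ lies in $Q:=\prod_k[0,mb_k)$.

Window $w\in[\![N]\!]$ consists of the rounds with $t-1=(w-1+s)\Delta$ for some $s\in[0,1)$. In this window, $a(x_t)=n(w)+se_1$ for an integer vector $n(w)$. These vectors are distinct, because $\sum_kb_kn_k(w)=w-1$. Put $p_w=n(w)+e_1/2\in Q$.

**Arms.** Let $g(z)=\frac{2\eta m}\Delta\sum_kz_k-\eta\|a(z)\|^2$. For $p\in Q$, the function

$$\ell_p(z):=g(z)+\eta\|a(z)-p\|^2$$

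is affine and satisfies $\ell_p(0)\ge0$. Its partial derivatives are

$$\partial_k\ell_p=\frac{2\eta}\Delta\Big(m-\frac{p_k}{b_k}+\frac{p_{k-1}}{b_{k-1}}\Big)\in\Big[0,\frac{4\eta m}\Delta\Big],\tag{3}$$

where $p_k$ denotes a coordinate of $p$ and the last term is absent for $k=1$. For $\boldsymbol o\in\{0,\dots,K\}^N$, define

$$f_{\boldsymbol o,i}=\min\Big\{1,\ \inf_{p\in Q}\ell_p+\frac\eta4,\ \min_{w:\,o_w\ne i}\ell_{p_w}\Big\}.$$

This is an infimum of non-negative, non-decreasing planes on $[0,\infty)^d$, so it belongs to $\mathcal F_d$. By (2) and (3), the cumulative increment is at most $4\eta mdT/\Delta\le V$.

Consider a round $t$ of window $w$. The middle term equals $g(x_t)+\eta/4$, which is at most $2\eta mdN+\eta/4\le1$. We have $\|a(x_t)-p_w\|=|s-1/2|$, while $\|a(x_t)-p_{w'}\|\ge1/2$ for $w'\ne w$. Therefore

$$f_{\boldsymbol o,i}(x_t)=g(x_t)+\frac\eta4-\eta s(1-s)\,\mathbf 1[o_w\ne i].$$

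**Regret.** Use Gaussian rewards of variance $\sigma^2$, and draw the $o_w$ independently and uniformly from $[\![K]\!]$. Condition on all entries except $o_w$. Lemma 3.1 applies with $\mathcal A=[\![K]\!]$, with $\delta_t=\eta s(1-s)\le\eta/4$, and with $\boldsymbol\nu_0$ given by $o_w=0$.

A complete window has $\sum_t\delta_t=\eta(\Delta^2-1)/(6\Delta)\ge\eta\Delta/8$, and there are at least $T/(2\Delta)$ complete windows. The average regret is thus at least

$$\frac{3\eta T}{128}\ge\frac{3\sigma\sqrt{KTN_0}}{128\sqrt2}=\frac3{128\sqrt2}(\sigma^2K)^{1-\rho}T^\rho\Big(\frac V{32d}\Big)^{2\rho-1}.$$

The claim follows from $2\rho-1\le1/3$ and $128\sqrt2\cdot32^{1/3}<600$. $\square$

### B.3 Proof of Theorem 3.3

**Parameters.** Let $n=\lceil(T/(\sigma^2K))^{1/23}\rceil$, $N=n^7$, $\Delta=\lfloor T/N\rfloor$, and $\eta=2^{-7}n^{-8}$. We have $n\le2(T/(\sigma^2K))^{1/23}$. The hypothesis on $K$ then gives $2N\le2^8(T/K)^{7/23}\le K$ and $12n^8\le3072\,T/K\le T$.

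**Schedule.** Index the windows lexicographically by the integer triples $(a,b,c)$ with $0\le a<n^4$, $0\le b<n^2$, and $0\le c<n$. Windows sharing $(a,b)$ form a *group*. Each window lasts $\Delta$ rounds, during which the resources equal

$$(u+2v,\ u+3v),\qquad u=12n^4a-c^2,\qquad v=4n^2b+nc.$$

They stay constant after the last window. We check that they never decrease.

- When $c$ advances, $v$ grows by $n$ and $u$ falls by at most $2n$.
- When $b$ advances, neither $u$ nor $v$ falls.
- When $a$ advances, $u$ grows by at least $12n^4$ and $v$ falls by less than $4n^4$.

The resources start at the origin and remain below $12n^8$, so this is a schedule.

**Planes.** Regard $u=3z_1-2z_2$ and $v=z_2-z_1$ as linear forms on $\mathbb R^2$, and let $p(z)=(u/(12n^4),\,v/(4n^2))$. Define the planes

$$\ell_{ab}=5(z_1+z_2)-3\|p\|^2+3\|p-(a,b)\|^2,\qquad \psi_{abc}=12n^4a-u-\frac{2c}n(v-4n^2b)+c^2.$$

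In group $(a,b)$, we have $\|p-(a,b)\|\le1/3$. Every other $\ell_{a'b'}$ therefore exceeds $\ell_{ab}$ there by at least $3(4/9-1/9)=1$. In window $(a',b',c')$,

$$\psi_{abc}=12n^4(a-a')+8nc(b-b')+(c-c')^2.\tag{4}$$

This is non-negative in group $(a,b)$ and in all earlier groups, because $8nc|b-b'|\le8n^4$.

Both $\ell_{ab}$ and $\ell_{ab}+\psi_{abc}$ are thus non-negative at the origin. Apart from the term $5(z_1+z_2)$, their coefficients of $u$ lie in $[-3/2,0]$ and their coefficients of $v$ lie in $[-7/2,0]$. Hence both are non-decreasing in $z_1$ and $z_2$.

**Arms.** Let $F_0=\min_{a,b}\ell_{ab}$. For a window $w=(a,b,c)$, let

$$F_w=\min\Big\{\min_{(a',b')\ne(a,b)}\ell_{a'b'},\ \ \ell_{ab}+1,\ \ \min_{c'\ne c}(\ell_{ab}+\psi_{abc'})\Big\}.$$

We compare $F_w$ with $F_0$ using (4).

- In earlier groups, the first term equals $F_0$ and the others are no smaller, so $F_w=F_0$.
- In the other windows of group $(a,b)$, the third term equals $F_0$ and the others are larger, so $F_w=F_0$.
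- In window $w$, all terms are at least $F_0+1$ and the second equals it, so $F_w=F_0+1$.
- In later groups, the first term equals $F_0$, so $F_w\le F_0$.

Along the schedule, all these values are at most $120n^8+4/3\le1/\eta$. The functions $\min\{1,\eta F_0\}$ and $\min\{1,\eta F_w\}$ belong to $\mathcal F_2$, and the truncation does not affect them on the schedule.

**Regret.** Draw a uniformly random injection $w\mapsto o_w$ from windows to arms. Give arm $o_w$ the function $\min\{1,\eta F_w\}$, and give all remaining arms $\min\{1,\eta F_0\}$. Use Gaussian rewards of variance $\sigma^2$.

Condition on the choices for the windows before $w$. Then $o_w$ is uniform on the set $\mathcal A$ of unused arms, with $|\mathcal A|\ge K/2+1$. Later choices do not affect the means up to the end of $w$. Lemma 3.1 applies with $\delta_t=\eta$ and with all arms of $\mathcal A$ following $F_0$ in $\boldsymbol\nu_0$, since

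$$\Delta\eta^2\le2^{-14}Tn^{-23}\le2^{-14}\sigma^2K.$$

The average regret is at least $\frac38\eta N\Delta\ge\frac3{16}\eta T\ge2^{-18}(\sigma^2K)^{8/23}T^{15/23}$. $\square$

## C Upper Bounds

### C.1 Proof of Lemma 4.1

After rescaling, $G=\varepsilon=1$ and the path has length at most $L$, where $L\ge1$ is the original value of $G\Lambda/\varepsilon$. Write $\ell(y)=\langle v_\ell,y\rangle+\beta_\ell$, and let $P=\operatorname{conv}\{v_\ell\}$, a subset of the unit ball.

**Step 1: reduction to slopes.** For $v\in P$, let $\beta(v)$ be the minimum of $\sum_\ell\alpha_\ell\beta_\ell$ over probability vectors $\alpha$ with $\sum_\ell\alpha_\ell v_\ell=v$. The function $\beta$ is convex and polyhedral, hence continuous on $P$. A basic optimal solution has a support $\mathcal L(v)$ of at most $d+1$ planes. For a point $y$ of the path, define

$$\phi_y(v)=\langle v,y\rangle+\beta(v)-\min_{\ell\in\mathcal L}\ell(y),\qquad P_y=\{v\in P:\phi_y(v)\le1\}.$$

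The value $\phi_y(v)$ is a weighted average of the amounts by which the planes of $\mathcal L(v)$ exceed the minimum at $y$. So, if $v\in P_y$, one of them exceeds it by at most $1$. It suffices to find few slopes that together meet every $P_y$.

**Step 2: a map from points to slopes.** For $r>0$ and $z\in\mathbb R^d$, let $v_r(z)$ be the minimizer of $\langle v,z\rangle+\beta(v)+\frac r2\|v\|^2$ over $P$. Suppose that $u\in P$ and $\xi\in\mathbb R^d$ satisfy

$$\phi_y(u)\le\tfrac12,\qquad r\langle\xi,v-u\rangle\le\tfrac12\quad\text{for all }v\in P_y.\tag{5}$$

We claim that $v^*:=v_r(y-r(u+\xi))$ lies in $P_y$. Indeed, $v^*$ minimizes the convex function

$$J(v)=\phi_y(v)+\tfrac r2\|v-u\|^2-r\langle\xi,v-u\rangle.$$

Hence $J\le J(u)\le1/2$ on the segment from $u$ to $v^*$. If $v^*\notin P_y$, this segment contains a point $v'\ne u$ with $\phi_y(v')=1$. Then (5) gives $J(v')>1/2$, a contradiction.

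**Step 3: choice of scale.** Let $q=L^{2^{-d}}$ and $r_k=q^{2^k}$ for $0\le k\le d$. Then $r_k\le L$ and $\prod_{j<k}r_j=r_k/q$.

Fix $y$. Let $v_0$ be the gradient of a lowest plane at $y$, so that $\phi_y(v_0)=0$, and start from $k=0$. While $k<d$ and some point of $P_y$ is farther than $1/r_k$ from the affine hull of $v_0,\dots,v_k$, call it $v_{k+1}$ and increase $k$.

At termination, the simplex $\operatorname{conv}\{v_0,\dots,v_k\}$ has $k$-dimensional volume at least $q/(k!\,r_k)$. Let $S$ be this simplex shrunk by a factor $1/2$ about $v_0$. Let $\Xi$ be a centered cube of side $d^{-1/2}$ in the $(d-k)$-dimensional subspace orthogonal to $S$.

Every pair $(u,\xi)\in S\times\Xi$ satisfies (5) with $r=r_k$. The first inequality follows from convexity. The second follows from the stopping rule and $\|\xi\|\le1/2$. Thus $v_{r_k}$ maps the set $y-r_k(S+\Xi)$ into $P_y$. This set lies within distance $3r_k/2$ of $y$, and its volume is at least

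$$r_k^d\cdot\frac q{2^kk!\,r_k}\cdot d^{-(d-k)/2}\ge(2d)^{-d}q\,r_k^{d-1}.$$

**Step 4: sampling.** Let $Z_k$ be the union of the balls of radius $3r_k/2$ around the $y_t$. The path splits into at most $2L/r_k$ arcs of length at most $r_k$. The balls of radius $2r_k$ around their midpoints cover $Z_k$, so $\operatorname{vol}(Z_k)\le2\cdot4^dLr_k^{d-1}$.

For each $t$, there is therefore a $k$ such that a uniform point $z\in Z_k$ satisfies $v_{r_k}(z)\in P_{y_t}$ with probability at least $\kappa:=1/(2(8d)^dL^{\theta_d})$. Draw $\lceil\ln(2n)/\kappa\rceil$ independent points from every $Z_k$. By a union bound, the resulting slopes meet all the $P_{y_t}$ with probability at least $1/2$. The union of their supports has at most $(d+1)^2\lceil\ln(2n)/\kappa\rceil\le C_dL^{\theta_d}\ln(2n)$ planes. $\square$

### C.2 Proof of Lemma 4.2

For each round $s$ of the epoch, let $i_s^*$ be an optimal arm. Let $\ell_s$ be the sum, over $j\ne i_s^*$, of a tangent plane to $h_j$ at $y_s$, and label it $i_s^*$. By (1), its coefficients lie in $[0,K]$ and its gradient has norm at most $K$. For rounds $s,t$ of the epoch, concavity gives

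$$\ell_s(y_t)-\ell_t(y_t)\ge\sum_{j\ne i_s^*}\mu_j(t)-\sum_{j\ne i_t^*}\mu_j(t)=\mu_{i_t^*}(t)-\mu_{i_s^*}(t).\tag{6}$$

Apply Lemma 4.1 with $G=K$ and $\Lambda=d$, and repeat planes if necessary to obtain a list of length $N$. Round all coefficients up to multiples of $1/T$. This raises each plane by at most $(2d+1)/T$ on $[1,2]^d$.

If the lowest rounded plane at $y_t$ comes from $\ell_s$, then $\ell_s(y_t)\le\ell_t(y_t)+\varepsilon+(2d+1)/T$. Inequality (6) concludes the proof. $\square$

### C.3 Proof of Theorem 4.3

If $\sigma^2K^{1+\theta_d}>T$, then $\sigma^{2(1-\rho_d)}(KT)^{\rho_d}>T$ and the claim is trivial. Otherwise, our choice of $\varepsilon$ gives

$$\varepsilon T=\sigma\sqrt{KT(K/\varepsilon)^{\theta_d}}=\sigma^{2(1-\rho_d)}(KT)^{\rho_d}.\tag{7}$$

There are at most $(2KT)^{d+2}$ labelled planes. The number $M$ of experts thus satisfies

$$\ln M\le EN(d+2)\ln(2KT)=\mathcal O_d\big((K/\varepsilon)^{\theta_d}\ln^3(KT)\big).$$

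For any fixed table of rewards in $[0,1]$, `Exp4` with learning rate $\sqrt{2\ln M/(TK)}$ has expected regret at most $\sqrt{2TK\ln M}$ against every expert (Lattimore and Szepesvári, 2020, Thm. 18.1). We apply this conditionally on the rewards. Clipping changes each mean by at most $\int_b^\infty2e^{-s^2/(2\sigma^2)}\,ds\le2\sigma/T$. Comparing with the expert given by Lemma 4.2, we obtain

$$R_{\boldsymbol\nu}(\pi,T)\le\varepsilon T+2d+1+4\sigma+(1+2b)\sqrt{2TK\ln M}.$$

By (7), this is $\mathcal O_d(\varepsilon T\ln^2(KT))$. $\square$

### C.4 Proof of Lemma 4.4

Multiply all lengths and function values by $1/\varepsilon$. Let $u$ and $v$ be the sum and the difference of the two coordinates. The chain has length at most $L$, and $u$ increases along it by at most $L$.

The function $g_j-h$ is $2$-Lipschitz and changes by more than $2$ between $z_{j-1}$ and $z_j$. Hence $u(z_j)-u(z_{j-1})\ge1$. It follows that $n\le L+1$ and $\ln(2n)\le\lambda$.

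**Step 1: cells.** Apply Lemma 4.1 to tangent planes of $h$ at the $z_j$, obtaining $N\le C_2\lambda L^{3/4}$ distinct planes. Assign each point to a lowest one, and call the points assigned to a plane $\ell$ a *cell*. On this cell, $0\le\ell-h\le1$. The convex hulls of different cells have disjoint interiors, since each lies in the region where its plane is lowest.

Let $A$ be a subset of the cell of $\ell$, with last point $z_j$. The function $G=g_j-\ell$ is concave and $2$-Lipschitz on $\operatorname{conv}A$, and

$$G(z_j)\ge12B,\qquad -2\le G\le1\ \text{ on }A\setminus\{z_j\}.\tag{8}$$

The *height* of a finite set is the least $H$ such that, for some real $s$, the form $v-su$ varies by at most $H$ on the set. Heights of subsets of the chain are at most $L$.

**Step 2: most cells are thin.** Consider the line through the first and last points of a cell. Let $z$ be a point of the cell at the largest distance $\omega$ from this line, with $\omega=0$ for cells of at most two points. The line has slope in $[-1,1]$ in the coordinates $(u,v)$, so the cell has height at most $4\omega$.

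Since the chain is monotone, the triangle formed by $z$ and the two endpoints has an angle of at least $\pi/2$ at $z$. It therefore contains a quarter disc of radius $\omega$ centered at $z$.

Fix $0<r\le L$. The cells with $\omega\ge r$ yield quarter discs of radius $r$ with disjoint interiors, all within distance $r$ of the chain. That neighborhood is covered by at most $2L/r$ discs of radius $3r/2$. Comparing areas, there are at most $18L/r$ such cells. The $k$-th largest value of $\omega$ is thus at most $18L/k$, and the heights of the cells satisfy

$$\sum_{\text{cells}}\sqrt{\max\{1,H\}}\le N+17\sqrt{NL}=\mathcal O(\lambda L^{7/8}).\tag{9}$$

**Step 3: thin cells have few points.** Let $\Phi(H)\ge1$ be the largest size of a set $A$ of height at most $H$ that is contained in one cell. Call a point of $A$ *late* if it is not the last one and its $u$-coordinate is at least the midpoint of $u(A)$. Let $\Psi(H)$ be the largest number of late points of such a set.

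Removing the last point and the late points at least halves the range of $u$. At most $\lambda$ such removals exhaust $A$, so

$$\Phi(H)\le\lambda(1+\Psi(H)).$$

Suppose first that $H\le1$ and that $z$ is late. Let $z'$ be the point with $u(z')=u(z)$ on the segment joining the first and last points of $A$. Then $\|z-z'\|\le1$, and (8) gives $G(z')\ge6B-1$. Hence $G(z)\ge6B-3>1$, contradicting (8). So $\Phi(H)\le\lambda$ for $H\le1$.

Now let $H>1$ and $\delta=1/(3B)$. After a shear of $v$, a reflection of $u$, and a translation, the last point of $A$ is the origin and

$$Y:=\operatorname{conv}A=\{(a,v):0\le a\le D,\ \underline F(a)\le v\le\overline F(a)\}.$$

Here $\overline F$ is concave, $\underline F$ is convex, and both take values in an interval of length $H$ containing $0$. By (8) and concavity, $G\ge12B\delta-2=2$ on $(1-\delta)Y$. No late point therefore lies in $(1-\delta)Y$.

A late point $(a,v)$ has $1\le a\le D/2$. With $a'=a/(1-\delta)\le D$, it satisfies $v>(1-\delta)\overline F(a')$ or $v<(1-\delta)\underline F(a')$. The two cases are symmetric, so consider the first. Concavity gives

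$$\overline F(a')\ge\overline F(a)-H\,\frac{a'-a}{D-a}\ge\overline F(a)-\frac{\delta H}{1-\delta},$$

and hence $\overline F(a)-2\delta H\le v\le\overline F(a)$.

Split these points into at most $\lambda$ classes according to the interval $[2^k,2^{k+1})$ containing $a$. Within one class, the tangent lines of $\overline F$ have slopes of absolute value at most $H/2^k$. Apply Lemma 4.1 to these lines, with $d=1$ and accuracy $\delta H$. It gives at most $C_1\lambda\sqrt{3B}$ lines such that each point of the class lies below one of them, at vertical distance at most $3\delta H=H/B$. The class thus splits into that many sets of height at most $H/B$.

Counting both cases, $\Psi(H)\le2C_1\lambda^2\sqrt{3B}\,\Phi(H/B)$. Therefore $\Phi(H)\le c'\lambda^3\sqrt B\,\Phi(H/B)$ for an absolute constant $c'\ge1$. For $H\le L$, iterating until the height is at most $1$ gives

$$\Phi(H)\le\lambda\,(c'\lambda^3)^{1+\log_BL}\sqrt{B\max\{1,H\}}.$$

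Summing over the cells with (9) proves the lemma. $\square$

### C.5 Proof of Theorem 4.5

**Good event.** Consider the event that, for every arm and every interval of $s$ consecutive rounds, the average noise has absolute value at most $\zeta(s)-\varepsilon_0$. By a union bound, it fails with probability at most $1/T$, which contributes at most $1$ to the regret. We work on this event.

Each mean varies by at most $\varepsilon_0$ within a segment. Thus, after $s$ pulls of a run of arm $i$ started at $z$, we have $|\hat\mu-h_i(z)|\le\zeta(s)$. Every $h_j$ is then consistent with its records, and the selected arm satisfies $U_i(z)\ge\max_jh_j(z)$.

**Cost of a run.** A run of length $s\ge2$ was not refuted after $s-1$ pulls, so $U_i(z)\le h_i(z)+(40B+1)\zeta(s-1)$. Since $B\ge2$, each of its rounds has regret at most $(40B+2)\zeta(s-1)\le60B\zeta(s)$. The last bound also holds for $s=1$. The total regret is therefore at most

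$$60B\Big(\varepsilon_0T+\sqrt{2\ln(2KT^3)}\sum_{\text{runs}}\sigma\sqrt s\Big),\tag{10}$$

where $\varepsilon_0T=(\sigma T)^{2/3}$.

**Unrefuted runs.** Each segment contains at most one, and there are at most $4E/\varepsilon_0$ segments. By the Cauchy–Schwarz inequality, these runs contribute at most $\sigma\sqrt{4ET/\varepsilon_0}=2\sqrt E\,(\sigma T)^{2/3}$ to the sum in (10).

**Refuted runs.** Fix an arm $i$, an epoch, and a power of two $S\le T$. Let $z_1\le z_2\le\dots$ be the starting points of the corresponding refuted runs with lengths in $[S,2S)$. If the $j$-th run has length $s$, some $g_j\in\mathcal F_2$ consistent with the earlier records satisfies

$$g_j(z_j)>\hat\mu+40B\zeta(s)\ge h_i(z_j)+39B\zeta(s)\ge h_i(z_j)+26B\zeta(S).$$

Consistency also gives $|g_j(z_k)-h_i(z_k)|\le2\zeta(S)$ for $k<j$. The chain is therefore $(2\zeta(S),B)$-elusive for $h_i$.

If $2\zeta(S)>1$, the chain is empty, because all functions take values in $[0,1]$. Otherwise, Lemma 4.4 applies with $L=1/\zeta(S)\le\sqrt S/\sigma\le T$. As $\log_BL\le\sqrt{\ln T}$, the chain has at most $T^{o(1)}(S/\sigma^2)^{7/16}$ points.

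Let $n_S$ count the refuted runs with lengths in $[S,2S)$, over all arms and epochs. We have both $n_S\le T^{o(1)}K(S/\sigma^2)^{7/16}$ and $n_S\le T/S$. A weighted geometric mean of the two bounds gives

$$\sigma\sqrt{2S}\,n_S\le T^{o(1)}\sigma\sqrt S\,\Big(K(S/\sigma^2)^{7/16}\Big)^{8/23}\Big(\frac TS\Big)^{15/23}=T^{o(1)}(\sigma^2K)^{8/23}T^{15/23}.$$

There are at most $1+\log_2T$ values of $S$. Since $K\le T$, the factors $B$, $E$, and $\ln(2KT^3)$ are all $T^{o(1)}$. Substituting into (10) completes the proof. $\square$
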